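# The Price of Horizon-Free Generalization in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian reinforcement learning (RL), a policy trained on $N$ tasks from an unknown prior is compared with the Bayes-optimal policy. Tamar, Soudry and Zisselman assumed that any two tasks assign each history the same probability up to a factor $D$. They bounded the per-step regret of regularized training by $O(D\sqrt{T|A|}\,N^{-1/4})$, where $T$ is the horizon and $A$ the action set. We ask whether $T$ can be removed, and at what price.

Let $n$ be the number of possible transitions. Under the same assumption, we show that empirical risk minimization reaches any fixed accuracy from $\mathrm{polylog}(n)$ tasks, at every horizon. Our main result is that this cannot be combined with a polynomial rate: for every learner, a horizon-free bound that decays as $N^{-\alpha}$ must carry a factor $D^{\Omega((\log n)^\alpha)}$. When $D$ is obtained by multiplying one-step likelihood ratios, we prove a matching upper bound. In particular, the best bound with a square-root rate is then $D^{\Theta(\sqrt{\log n})}/\sqrt N$.

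## 1 Introduction

Does an agent that lives longer need more training tasks? A policy in Bayesian RL (BRL) depends on the whole history, so a longer horizon gives it more ways to memorize the training set. Tamar et al. (2022) showed that this can defeat empirical risk minimization (ERM) even with $2^T$ tasks. For their main upper bound, they assumed that the likelihood ratio between any two tasks is at most $D$ on every history. Their stability argument then gives per-step regret $\epsilon$ from about $D^4T^2|A|^2/\epsilon^4$ tasks.

This assumption limits what the agent can ever learn about the test task, however long it lives. One might therefore expect a bound of the form $\mathrm{poly}(D,\log n)/\sqrt N$, with no $T$. We show that $T$ can be removed, but that no bound of this form holds. For fixed $D>1$, our results are as follows.

1. **A lower bound for every learner.** For each $k$, we construct tasks on which the regret stays above $\Omega(\log D/k)^k$ until about $(\log n)^k$ tasks have been seen. This forces the factor $D^{\Omega((\log n)^\alpha)}$ in any horizon-free bound with rate $N^{-\alpha}$.
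2. **A matching upper bound.** The construction satisfies a stepwise form of the assumption, which is also the form that Tamar et al. verify in their examples. Under it, ERM attains $D^{O((\log n)^\alpha)}N^{-\alpha}$ for every $\alpha\le 1/2$. At a small fixed accuracy $\epsilon$, the number of tasks needed is $(\log n)^{(1+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)}$.
3. **A horizon-free bound under the original assumption.** Here $(\log n)^{O_D(\log(1/\epsilon))}$ tasks suffice. The exponent is within a factor $O_D(\log\log(1/\epsilon))$ of the lower bound. We do not close this gap.

The construction rests on a simple effect. By choosing one of $2^m$ experiments, a policy can compress $m$ memorized signs into one noisy coin. The coins from $m$ such experiments can be compressed in the same way, and so on. Each round multiplies the number of memorized signs by $m$, yet each task influences only one experiment per round. The likelihood ratio therefore stays small.

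Sections 2 and 3 cover related work and background. Section 4 states the problem and proves the lower bound. Section 5 develops an expansion of the likelihood ratio, which we apply under the stepwise assumption in Section 6 and under the original one in Section 7. Section 8 discusses what remains open.

## 2 Related Work

The closest work is Tamar et al. (2022). Their lower bound concerns ERM on a family with exponentially large $D$, so it does not limit what is possible when $D$ is bounded. Rimon et al. (2022) replace the ratio assumption by smoothness of the prior, and need a number of tasks exponential in its dimension. They also give a bound of order $\sqrt{|\mathcal M|/N}$ for a finite task family $\mathcal M$. Simchowitz et al. (2021) study sensitivity to a misspecified prior, and Ye et al. (2023) bound regret in terms of the effective size of the prior's support. We know of no earlier horizon-free upper or lower bound in terms of $D$.

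Our expansion resembles the Fourier expansion of a decision tree, where each level costs a factor $\sqrt{\log n}$ (Tal 2020; Sherstov et al. 2021). Our construction is in the spirit of Tal's examples showing that such factors are necessary. Hiding a signal in a high-order moment is also a known device for mixtures of MDPs (Kwon et al. 2022).

We take from Girish et al. (2021) the observation that level $k$ is a martingale whose increments lie at level $k-1$. Their union bound loses a factor $k^{\Theta(k)}$, which would turn $D^{O(\sqrt{\log n})}$ into a power of $n$. We avoid this loss with a weighted moment argument.

The two ratio assumptions parallel general and compositional protocols in local differential privacy (Joseph et al. 2019). Extrapolation by complex analysis, which we use in Section 7, is familiar from population recovery (Polyanskiy et al. 2017).

## 3 Background

Logarithms are natural, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

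### 3.1 MDPs and Bayesian RL

A family $\mathcal M$ of Markov decision processes (MDPs), or *tasks*, shares finite sets of states $S$, actions $A$ and costs $\mathcal C\subset[0,1]$. It also shares an initial distribution, from which the state is redrawn every $H$ steps. Task $M$ has kernel $P_M(c,s'\mid s,a)$ and mean cost $C_M(s,a)$.

A policy maps each history $h_t=(s_0,a_0,c_0,\dots,s_t)$ to a distribution over actions. We measure loss per step:
$$L_M(\pi)=\frac1{T+1}\,\mathbb E_{\pi;M}\sum_{t=0}^T C_M(s_t,a_t).$$
For a prior $P$ on $\mathcal M$, let $L(\pi)=\mathbb E_{M\sim P}L_M(\pi)$. The regret is $\mathcal R(\pi)=L(\pi)-\min_{\pi'}L(\pi')$.

Let $\iota_t\in\{0,1\}$ indicate whether step $t$ ends with a reset. We call $x_t=(\iota_t,s_t,a_t)$ a *move* and $\omega_t=(x_t,c_t,s_{t+1})$ a *transition*. We write $x(\omega)$ for the move of $\omega$, and $P_M(\omega)$ for the probability of $\omega$ given that move. The *size* of the family is its number of transitions, $2|S|^2|A||\mathcal C|$, and $n$ denotes any upper bound on the size. A history $h_t$ with $t\le T$ is *feasible* if it has positive probability under some task and policy.

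### 3.2 Generalization and Standard Inequalities

Given independent tasks $M_1,\dots,M_N\sim P$, an ERM policy $\hat\pi$ minimizes $\frac1N\sum_iL_{M_i}(\pi)$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Symmetrization (Shalev-Shwartz and Ben-David 2014, Chapter 26) gives
$$\mathbb E\,\mathcal R(\hat\pi)\le 2\,\mathbb E\max_\pi\frac1N\sum_{i=1}^N\sigma_iL_{M_i}(\pi).\tag{1}$$
If the empirical loss is minimized only to within $\lambda$, then $\lambda$ is added to the right side.

Besides the inequalities of Doob and Pinsker, we use two facts.

**Fact 1** (Rio 2009). If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.

**Fact 2** (Hadamard's three circles). Let $G$ be a polynomial, and let $\mu(r)$ be the maximum of $|G|$ on a disc of radius $r$ about a fixed center. For $0<r_1<r_2<r_3$,
$$\mu(r_2)\le\mu(r_1)^\vartheta\mu(r_3)^{1-\vartheta},\qquad \vartheta=\frac{\log(r_3/r_2)}{\log(r_3/r_1)}.$$

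## 4 Problem Formulation

A learner knows $\mathcal M$ and $T$, receives complete descriptions of $N$ tasks drawn from $P$, and outputs a policy. The following is the assumption of Tamar et al., written in terms of histories.

**Assumption 1.** For all $M,M'\in\mathcal M$ and all feasible $h_t$,
$$\prod_{u<t}P_M(\omega_u)\le D\prod_{u<t}P_{M'}(\omega_u).$$

Let $q_{M,M'}(x)$ be the least $q\ge1$ such that $P_M(\omega)$ and $P_{M'}(\omega)$ are within a factor $q$ of each other whenever $x(\omega)=x$.

**Assumption 2** (stepwise form). For all $M,M'\in\mathcal M$ and all feasible $h_t$,
$$\prod_{u<t}q_{M,M'}(x_u)\le D.$$

Assumption 2 implies Assumption 1. It holds, for example, if tasks differ by at most a factor $q$, and only on states that are visited at most $\log_qD$ times in total.

For $j\in\{1,2\}$, define the horizon-free minimax regret
$$\mathcal R_j^*(n,D,N)=\sup_{T,\mathcal M}\ \inf_{\text{learner}}\ \sup_P\ \mathbb E\,\mathcal R.$$
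The first supremum is over all horizons and all families of size at most $n$ that satisfy Assumption $j$. Let $N_j^*(n,D,\epsilon)$ be the least $N$ with $\mathcal R_j^*\le\epsilon$. Then $\mathcal R_2^*\le\mathcal R_1^*$ and $N_2^*\le N_1^*$.

### 4.1 A Lower Bound for Every Learner

**Theorem 1.** Let $m\ge2$, $k\ge1$ and $T\ge4m^k$ be integers, and let $D>1$. There is a finite family satisfying Assumption 2, with two actions, at most $2^{m+1}m^k$ states and a common deterministic $\{0,1\}$-valued cost, for which the following holds. For every $N$ and every learner, some prior gives
$$\mathbb E\,\mathcal R\ge\frac1{24}\Big(1-D^{-1/(2k)}\Big)^k\min\Big\{1,\sqrt{m^k/N}\Big\}.$$

*Proof.* Put $\delta=1-D^{-1/(2k)}$ and $H=T+1$.

**The MDPs.** Take the complete $m$-ary tree of depth $k$. Its leaves are the strings $\ell\in[m]^k$, and it has $I\le2m^{k-1}$ internal nodes. The agent visits each internal node once, in a fixed order in which children precede parents.

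At node $v$, it uses $m$ binary actions to spell a vector $g^v\in\{\pm1\}^m$. The last of these actions tosses a coin $o_v\in\{\pm1\}$ and leads to the next node. The state holds the current node, the most recent coin and the prefix spelled so far.

After the toss at the root, the agent enters one of two absorbing states, where it pays $(1-o_{\rm root})/2$ per step. All other costs are zero. There are at most $2(2^m-1)I+2\le2^{m+1}m^k$ states. Since $mI\le T/2$, a fixed fraction $\rho\ge1/2$ of the steps is spent in an absorbing state.

A task is a pair $(\ell,y)\in[m]^k\times\{\pm1\}^k$. Let $v_j=(\ell_1,\dots,\ell_{j-1})$, for $j=1,\dots,k$, be the ancestors of $\ell$, so that $v_1$ is the root. In this task the coin at $v_j$ has mean $\delta\,y_j\,g^{v_j}_{\ell_j}$. All other coins are fair.

Two tasks differ only in tosses at ancestors of their two leaves. At a depth where the ancestors coincide, one toss has $q\le(1+\delta)/(1-\delta)\le(1-\delta)^{-2}$. At any other depth, two tosses have $q\le(1-\delta)^{-1}$. The product over all depths is at most $(1-\delta)^{-2k}=D$, so Assumption 2 holds.

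**The priors.** Let $\eta=\frac13\min\{1,\sqrt{m^k/N}\}$. Given a sign $\theta_\ell$ for each leaf, define
$$P_\theta(\ell,y)=m^{-k}2^{-k}\big(1+\eta\,\theta_\ell\,y_1\cdots y_k\big).$$
Relative to the MDP in which all coins are fair, task $(\ell,y)$ has likelihood ratio $\prod_j(1+\delta y_jg^{v_j}_{\ell_j}o_{v_j})$. Given $\ell$, every product of a nonempty proper subset of the $y_j$ has mean zero. Averaging the ratio over $P_\theta$ therefore gives
$$1+\eta\delta^km^{-k}\sum_\ell\theta_\ell\chi_\ell,\qquad \chi_\ell=\prod_{j=1}^kg^{v_j}_{\ell_j}o_{v_j}.$$
Set $\phi_\ell(\pi)=\mathbb E_{\pi;\rm fair}[o_{\rm root}\chi_\ell]\in[-1,1]$. A fair root coin has mean zero, so the loss under $P_\theta$ is
$$L(\pi)=\frac\rho2\Big(1-\eta\delta^km^{-k}\sum_\ell\theta_\ell\phi_\ell(\pi)\Big).$$

**The Bayes-optimal policy.** Consider the following rule for $g^v_i$. If the $i$th child of $v$ is a leaf $\ell$, choose $\theta_\ell$. Otherwise, choose the coin already observed at that child.

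Every coin on the path to $\ell$, except the root's, then appears twice in $\chi_\ell$. Thus $\chi_\ell=\theta_\ell o_{\rm root}$, and $\phi_\ell=\theta_\ell$ for all leaves at once. This policy is therefore optimal, and every policy has regret
$$\mathcal R(\pi)=\frac\rho2\,\eta\delta^km^{-k}\sum_\ell\big(1-\theta_\ell\phi_\ell(\pi)\big).\tag{2}$$

**The learner's error.** We finish with Assouad's argument. If $\theta$ and $\theta'$ differ only at $\ell$, then
$$\mathrm{KL}(P_\theta^N\,\|\,P_{\theta'}^N)=Nm^{-k}\eta\log\frac{1+\eta}{1-\eta}\le3Nm^{-k}\eta^2\le\frac13.$$
By Pinsker's inequality, the two sample laws are within total variation $1/2$. For uniformly random $\theta$, the learner's output $\pi$ hence satisfies $\mathbb E[\theta_\ell\phi_\ell(\pi)]\le1/2$ for every $\ell$. By (2), its average regret is at least $\eta\delta^k/8$, and some $\theta$ gives at least this value. ∎

Since the family has two actions, already $k=1$ shows that no vanishing bound can be free of both $T$ and $|S|$. The bound of Tamar et al. is free of $|S|$. We now turn to bounds that are free of $T$.

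## 5 Expanding the Likelihood Ratio

Let Assumption 1 hold. Fix a reference task $M_0\in\mathcal M$, tasks $M_1,\dots,M_N\in\mathcal M$, and a policy $\pi_\sigma$ for each $\sigma\in\{\pm1\}^N$. Unless stated otherwise, random histories are generated by drawing $\sigma$ uniformly and running $\pi_\sigma$ in $M_0$.

If $\omega$ occurs in a feasible history, let
$$\zeta_i(\omega)=\frac{P_{M_i}(\omega)}{P_{M_0}(\omega)}-1,$$
and otherwise let $\zeta_i(\omega)=0$. All tasks have the same feasible histories, so $\mathbb E[\zeta_i(\omega_t)\mid\sigma,h_t,a_t]=0$ for $t<T$. Define the polynomials
$$W_i(t,z)=\prod_{u<t}\big(1+z\zeta_i(\omega_u)\big)=\sum_kW_i^k(t)\,z^k,$$
$$F(z)=\frac1{T+1}\sum_{t=0}^T\mathbb E\Big[\frac1N\sum_i\sigma_i\,C_{M_i}(s_t,a_t)\,W_i(t,z)\Big]=\sum_kF_kz^k.$$

For a deterministic vector $f\in\mathbb R^N$, let
$$|f|^2=\frac1N\sum_if_i^2,\qquad X_t^{k,f}=\frac1N\sum_i\sigma_if_iW_i^k(t).$$
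At level $k=0$ this process is constant in $t$, and repeated use of Fact 1 gives
$$\|X^{0,f}_t\|_p\le\sqrt{p/N}\,|f|.\tag{3}$$
At level $k\ge1$ it is a martingale that starts at zero, with increments
$$X_{t+1}^{k,f}-X_t^{k,f}=X_t^{k-1,\,f\zeta(\omega_t)}.\tag{4}$$
Here $f\zeta(\omega)$ is the vector with coordinates $f_i\zeta_i(\omega)$.

**Lemma 1.** We have $\mathbb E\,\mathcal R(\hat\pi)\le2\sup F(1)$, where the supremum is over the tasks $M_1,\dots,M_N$ and the policies $\pi_\sigma$. Moreover, for $p\ge2$,
$$|F_k|\le n^{1/p}\sup_{t\le T,\ |f|\le1}\|X_t^{k,f}\|_p.$$

*Proof.* The likelihood ratio of $M_i$ to $M_0$ on $h_t$ is $W_i(t,1)$. Hence $F(1)=\mathbb E\frac1N\sum_i\sigma_iL_{M_i}(\pi_\sigma)$, and the first claim follows from (1).

The coefficient $F_k$ is the average over $t$ of $\mathbb EX_t^{k,f(s_t,a_t)}$, where $f_i(s,a)=C_{M_i}(s,a)$. There are at most $n$ vectors $f(s,a)$, each of norm at most one. The second claim follows from $\|\max_{j\le n}|Y_j|\|_p\le n^{1/p}\max_j\|Y_j\|_p$. ∎

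## 6 Sharp Rates under the Stepwise Assumption

The next lemma shows that each level costs only a factor of order $\sqrt{\log n}$.

**Lemma 2.** Let Assumption 2 hold. For $p\ge2$, $\gamma\ge1$, $k\ge0$, $t\le T$ and $|f|\le1$,
$$\|X_t^{k,f}\|_p\le D^\gamma\sqrt{\frac pN}\left(\frac{\sqrt p}{\gamma}\,(\gamma^2nD^2)^{1/p}\right)^k.$$

The proof, in Appendix A, divides $|X_t^{k,f}|^p$ by a weight that grows as the tasks use up their likelihood ratio budget.

**Theorem 2.** Let Assumption 2 hold. Put $p=4\log(nD)$ and $B_k=\min_{1\le\gamma\le nD}D^\gamma\gamma^{-k}$. For every horizon and prior,
$$\mathbb E\,\mathcal R(\hat\pi)\le2\sum_{k\ge0}B_k\min\Big\{1,\sqrt{(e^2p)^{k+1}/N}\Big\}.$$

*Proof.* For $\gamma\le nD$, both $n^{1/p}$ and $(\gamma^2nD^2)^{1/p}$ are at most $e$. Lemmas 1 and 2 thus give $|F_k|\le B_k\sqrt{(e^2p)^{k+1}/N}$.

Next, let $r_i(x)=q_{M_i,M_0}(x)-1$, so that $|\zeta_i(\omega)|\le r_i(x(\omega))$. For $\gamma\ge1$,
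$$\gamma^k|W_i^k(t)|\le\prod_{u<t}\big(1+\gamma r_i(x_u)\big)\le\prod_{u<t}\big(1+r_i(x_u)\big)^\gamma\le D^\gamma.\tag{5}$$
Hence also $|F_k|\le B_k$. Sum over $k$ and apply Lemma 1. ∎

For $\log D\le k\le nD\log D$, we have $B_k=(e\log D/k)^k$. The $k$th term of Theorem 2 therefore has the same form as the bound in Theorem 1. Optimizing over $k$ gives two corollaries, proved in Appendix B.

**Corollary 1.** Fix $D>1$ and $0<\alpha\le1/2$. For all sufficiently large $n$,
$$D^{(\log n)^\alpha/12}\ \le\ \sup_{N\ge1}N^\alpha\,\mathcal R_2^*(n,D,N)\ \le\ D^{11(\log n)^\alpha}.$$

Thus the $N^{-1/4}$ rate of Tamar et al. costs a factor $D^{\Theta((\log n)^{1/4})}$ once the horizon is removed, and the $N^{-1/2}$ rate costs $D^{\Theta(\sqrt{\log n})}$. Both factors grow more slowly than any power of $n$ and faster than any power of $\log n$.

**Corollary 2.** Fix $D>1$ and $0<\xi<1$, and let $k_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$. For every sufficiently small $\epsilon$ and all $n\ge n_0(D,\xi,\epsilon)$,
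$$(\log n)^{(1-\xi)k_\epsilon}\le N_2^*(n,D,\epsilon)\le(\log n)^{(1+\xi)k_\epsilon}.$$

The lower bounds in both corollaries also hold under Assumption 1.

**Example 1** (time-varying tasks). Consider tasks with three states, two actions and binary costs, whose kernels may depend on $t$. Including $t$ in the state gives $n=O(T^2)$. For fixed $D$, ERM therefore has regret $D^{O(\sqrt{\log T})}/\sqrt N$ under Assumption 2.

This dependence on $T$ is optimal. In Theorem 1, give each node $2^m$ time slots, one for each vector $g$. The agent waits in a neutral state and selects $g$ by choosing when to toss, with a forced toss in the last slot. It then stays in state $o_v$ until one extra step returns it to the neutral state. After the root it remains in state $o_{\rm root}$, and costs begin once the root's slots are over. The proof is unchanged when $T\ge2(2^m+1)m^k$. Taking $m=\lfloor\frac12\log T\rfloor$ and $k=\lfloor\sqrt m\log D/9\rfloor$, as in Appendix B, forces the factor $D^{\Omega(\sqrt{\log T})}$.

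## 7 Horizon-Free Generalization under the Original Assumption

Under Assumption 1 alone, one-step ratios may cancel along a history, so (5) can fail. We instead show that $F$ is small near zero and bounded near the segment $[0,1]$. Both lemmas are proved in Appendix C.

**Lemma 3.** Under Assumption 1, for all $p\ge2$, $k\ge0$ and $f$,
$$\Big\|\max_{t\le T}|X_t^{k,f}|\Big\|_p\le\sqrt{p/N}\,\big(2D^2p\,n^{1/p}\big)^k\,|f|.$$

**Lemma 4.** Under Assumption 1, $|F(z)|\le\sqrt2$ for all complex $z$ within distance $R=1/(4D^4)$ of $[0,1]$.

**Theorem 3.** For each $D$ there is $c_D>0$ such that, under Assumption 1 and for $n\ge16$, every horizon and prior satisfy
$$\mathbb E\,\mathcal R(\hat\pi)\le3\left(\frac{15\log n}{N}\right)^{c_D/\log\log n}.$$
In particular, $N_1^*(n,D,\epsilon)\le\big\lceil15(\log n)^{1+\log(3/\epsilon)/c_D}\big\rceil$.

*Proof.* Let $p=\log n\ge e$, $G=F/\sqrt2$ and $\mu=\sqrt{15p/N}$. The claim is trivial unless $\mu<1$.

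Lemmas 1 and 3 give $|F_k|\le e\sqrt{p/N}\,(2eD^2p)^k$. On the disc $|z|\le R/(4p)$ we have $2eD^2p|z|\le1/2$, so $|G|\le\mu$ there. By Lemma 4, $|G|\le1$ within distance $R$ of $[0,1]$. Fact 2, with radii $R/(4p)$, $R/4$ and $R$, gives
$$|G(z)|\le\mu^{\log4/\log(4p)}\le\mu^{1/(2\log p)}\qquad\text{for }|z|\le R/4.$$

Suppose that $|G|\le\mu'$ on the disc of radius $R/4$ about some $y\in[0,1]$. Fact 2, with radii $R/4$, $R/2$ and $R$, gives $|G|\le\sqrt{\mu'}$ on the disc of radius $R/2$. We may thus move the center by up to $R/4$ at the cost of a square root.

After $J=\lceil16D^4\rceil$ moves the center is $1$, so $|G(1)|\le\mu^{2^{-J-1}/\log p}$. Lemma 1 gives the theorem with $c_D=2^{-J-2}$. ∎

Since so few tasks suffice, subsampling also yields a planning algorithm.

**Corollary 3.** Fix $D$ and $0<\epsilon<1$, and let Assumption 1 hold. Given samples from the prior, a policy with expected regret at most $\epsilon$ can be computed with $(2T)^{\mathrm{polylog}(n)}$ arithmetic operations.

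*Proof.* Draw $N=\mathrm{polylog}(n)$ tasks, so that the bound of Theorem 3 is at most $\epsilon/2$. Use one of them as the reference task for the computation. Round each $\log(1+\zeta_i(\omega))$ down to a multiple of $\epsilon/(2T)$. This multiplies each $W_i(t,1)$ by a factor in $[e^{-\epsilon/2},1]$. The empirical loss of every policy, written as an expectation in the reference task, therefore decreases by an amount in $[0,\epsilon/2]$.

Each rounded log-likelihood ratio takes $O_{D,\epsilon}(T)$ values. Dynamic programming over time, state and these $N$ values minimizes the rounded loss. The result is an ERM policy up to error $\epsilon/2$. ∎

## 8 Discussion

A bounded likelihood ratio makes the number of training tasks independent of the horizon. It does not make that number polynomial in $\log n$ and $1/\epsilon$ jointly, because a policy can feed the outcomes of weak experiments into later ones.

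**Regularization.** The $L_2$-regularized policy of Tamar et al. minimizes the per-step empirical loss to within its regularization weight $\lambda$. Theorems 2 and 3 therefore apply to it with an added $\lambda$. Theorem 1 applies to every regularizer. Under Assumption 2, none can improve on the horizon-free rates of ERM in Corollary 1 by more than a constant factor in the exponent of $D$.

**Cancelling ratios.** Under Assumption 1, the exponent of $\log n$ in the number of tasks lies between $(1-o(1))k_\epsilon$ and $O_D(\log(1/\epsilon))$. Our constant $c_D$ is also very small. We do not know whether the upper bounds of Corollaries 1 and 2 hold under Assumption 1.

## A Proof of Lemma 2

Let $\mathcal G_t$ be generated by $(\sigma,h_t,a_t)$, and recall that $r_i(x)=q_{M_i,M_0}(x)-1$. Define
$$v_t^f=\frac1N\sum_if_i^2\prod_{u<t}\big(1+\gamma^2r_i(x_u)^2\big),\qquad \Phi_t^{k,f}=\frac{|X_t^{k,f}|^p}{(v_t^f)^{p/2-1}},$$
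with $\Phi^{k,0}_t=0$. Since $1+\gamma^2r^2\le(1+r)^{2\gamma}$, Assumption 2 gives
$$|f|^2\le v_t^f\le D^{2\gamma}|f|^2.\tag{6}$$
The weight $v_{t+1}^f$ is $\mathcal G_t$-measurable. Moreover,
$$v_{t+1}^f-v_t^f\ge\gamma^2\,v_t^{f\zeta(\omega)}\qquad\text{whenever }x(\omega)=x_t.\tag{7}$$

Put $\Lambda=p^{p/2}\gamma^{2-p}nD^2$. We claim that, for every $f$ and every $(\mathcal G_t)$-stopping time $\tau\le T$,
$$\mathbb E\,\Phi_\tau^{k,f}\le\Lambda^k(p/N)^{p/2}|f|^2.\tag{8}$$
For $k=0$, this follows from (3) and (6). Now let $k\ge1$ and $f\ne0$, and assume the claim at level $k-1$.

**One step.** Let $\Delta$ be the increment in (4). Applied conditionally, Fact 1 gives
$$\mathbb E\big[|X_{t+1}^{k,f}|^p\,\big|\,\mathcal G_t\big]\le\Big(|X_t^{k,f}|^2+p\,\mathbb E\big[|\Delta|^p\,\big|\,\mathcal G_t\big]^{2/p}\Big)^{p/2}.$$
By convexity, for $a,a'\ge0$ and $v,v'>0$,
$$\frac{(a+a')^{p/2}}{(v+v')^{p/2-1}}\le\frac{a^{p/2}}{v^{p/2-1}}+\frac{(a')^{p/2}}{(v')^{p/2-1}}.$$
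Apply this with $v=v_t^f$ and $v'=v_{t+1}^f-v_t^f$. Using (4) and (7), and bounding each transition probability by one, we obtain
$$\mathbb E\big[\Phi_{t+1}^{k,f}\,\big|\,\mathcal G_t\big]\le\Phi_t^{k,f}+p^{p/2}\gamma^{2-p}\sum_{\omega:\,x(\omega)=x_t}\Phi_t^{k-1,f\zeta(\omega)}.\tag{9}$$
If $v'=0$, then (7) forces $\Delta=0$, and (9) holds trivially.

**Summing over time.** Let $\nu(x)$ be the largest number of times the move $x$ occurs in a feasible history. The time of its $j$th occurrence, truncated at $T$, is a stopping time. The induction hypothesis therefore gives
$$\mathbb E\sum_{t<T}\mathbf 1\{x_t=x(\omega)\}\,\Phi_t^{k-1,f\zeta(\omega)}\le\nu(x(\omega))\,\Lambda^{k-1}(p/N)^{p/2}\,|f\zeta(\omega)|^2.$$
If $\nu(x)\ge1$, Assumption 2 gives $(1+r_i(x))^{\nu(x)}\le D$. Hence $\nu(x)r_i(x)^2\le(\nu(x)r_i(x))^2\le D^2$, and so
$$\nu(x(\omega))\,|f\zeta(\omega)|^2\le D^2|f|^2.$$
Now sum (9) up to $\tau$. Since $\Phi_0^{k,f}=0$ and there are at most $n$ transitions, we obtain (8).

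Finally, for $|f|\le1$, (6) and (8) give $\mathbb E|X_t^{k,f}|^p\le D^{\gamma p}\Lambda^k(p/N)^{p/2}$. Taking $p$th roots proves the lemma. ∎

## B Proofs of Corollaries 1 and 2

Let $b=\log D$ and $m=\lfloor\frac12\log n\rfloor$. The family of Theorem 1 has size at most $2^{2m+5}m^{2k}\le32\,n^{0.7}m^{2k}$. For $k=O(\sqrt m)$ and large $n$, this is at most $n$. If also $k\ge b$, then $1-e^{-b/(2k)}\ge b/(3k)$, and Theorem 1 gives
$$\mathcal R_2^*(n,D,N)\ge\frac1{24}\Big(\frac b{3k}\Big)^k\qquad\text{for }N\le m^k.\tag{10}$$

**Proof of Corollary 1.** Take $k=\lfloor bm^\alpha/9\rfloor$ and $N=m^k$. By (10), $N^\alpha\mathcal R_2^*\ge3^k/24$. The lower bound follows because $2^{-\alpha}(\log3)/9>1/12$.

For the upper bound, use $\min\{1,y\}\le y^{2\alpha}$ in Theorem 2. Bound each $B_k$ using $\gamma=2(e^2p)^\alpha$, which is at most $nD$ for large $n$. Then
$$\mathbb E\,\mathcal R(\hat\pi)\le2N^{-\alpha}\sum_{k\ge0}D^\gamma\gamma^{-k}(\gamma/2)^{k+1}=2\gamma D^\gamma N^{-\alpha}.$$
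Here $\gamma\le(4e+o(1))(\log n)^\alpha$, and $4e<11$. ∎

**Proof of Corollary 2.** For fixed $c,a>0$ and $k=\lceil ak_\epsilon\rceil$, we have $(c/k)^k=\epsilon^{a+o(1)}$ as $\epsilon\to0$.

Take $k=\lceil(1-\xi/2)k_\epsilon\rceil$. For small $\epsilon$, the right side of (10) exceeds $\epsilon$. For large $n$, it follows that $N_2^*>m^k\ge(\log n)^{(1-\xi)k_\epsilon}$.

For the upper bound, take $K=\lceil(1+\xi/2)k_\epsilon\rceil$. For small $\epsilon$ and large $n$, the value $\gamma=K/b$ lies in $[2,nD]$, and
$$\sum_{k>K}B_k\le(eb/K)^K\le\epsilon/4.$$
Since $B_k\le D$, the terms with $k\le K$ in Theorem 2 contribute at most $2(K+1)D\sqrt{(e^2p)^{K+1}/N}$. This is at most $\epsilon/2$ for some $N=O_{D,\xi,\epsilon}((\log n)^{K+1})$. Finally, $K+1<(1+\xi)k_\epsilon$ for small $\epsilon$. ∎

## C Proofs of Lemmas 3 and 4

Fix $i$ and $y\in[0,1]$. Let $\mathbb E_y$ denote expectation when the transition probabilities are $(1+y\zeta_i(\omega))P_{M_0}(\omega)$. These dynamics have the same feasible histories, and $\mathbb E_0=\mathbb E$. Abbreviate $\zeta_t=\zeta_i(\omega_t)$.

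**Lemma 5.** Let Assumption 1 hold. If $0\le U_0\le\dots\le U_{T-1}$ and each $U_t$ is determined by $(\sigma,h_{t+1})$, then
$$\mathbb E_y\sum_{t<T}U_t\zeta_t^2\le2D^4\,\mathbb E_yU_{T-1}.$$

*Proof.* The ratio $w_t=W_i(t,1)$ lies in $[1/D,D]$. Hence $1+\zeta_t\in[D^{-2},D^2]$ and $\zeta_t^2\le D^4$.

Given $\mathcal G_u$, the mean of $\zeta_u$ under $\mathbb E_y$ is $y\,\mathbb E_0[\zeta_u^2\mid\mathcal G_u]\ge0$. Therefore
$$\mathbb E_y[w_{u+1}^2-w_u^2\mid\mathcal G_u]\ge D^{-2}\,\mathbb E_y[\zeta_u^2\mid\mathcal G_u].$$
Sum over $u>t$, use $w_T^2\le D^2$, and add the term $u=t$. This gives
$$\mathbb E_y\Big[\sum_{u=t}^{T-1}\zeta_u^2\ \Big|\ \sigma,h_{t+1}\Big]\le2D^4.$$
With $U_{-1}=0$, we have $\sum_tU_t\zeta_t^2=\sum_t(U_t-U_{t-1})\sum_{u\ge t}\zeta_u^2$. Taking expectations proves the lemma. ∎

**Proof of Lemma 3.** The case $k=0$ is (3). For $k\ge1$, let
$$\bar X_t=\max_{u\le t}|X_u^{k,f}|,\qquad Z_t=\max_{u\le t}\ \max_{\omega:\,f\zeta(\omega)\ne0}\frac{|X_u^{k-1,f\zeta(\omega)}|}{|f\zeta(\omega)|},$$
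where an empty maximum is zero. By (4), the increment at time $t$ has absolute value at most $Z_t|f\zeta(\omega_t)|$.

Expand $|\cdot|^p$ to second order along the martingale. The linear terms have mean zero, so
$$\mathbb E|X_T^{k,f}|^p\le\frac{p^2}2\,\mathbb E\sum_{t<T}\bar X_{t+1}^{p-2}Z_t^2\,|f\zeta(\omega_t)|^2\le p^2D^4|f|^2\,\mathbb E\big[\bar X_T^{p-2}Z_T^2\big].$$
The last step applies Lemma 5 to each $i$, with $y=0$ and $U_t=\bar X_{t+1}^{p-2}Z_t^2$.

Doob's inequality gives $\mathbb E\bar X_T^p\le4\,\mathbb E|X_T^{k,f}|^p$. Hölder's inequality then yields
$$\|\bar X_T\|_p\le2D^2p\,|f|\,\|Z_T\|_p.$$
Since $Z_T$ is a maximum over at most $n$ transitions, the induction hypothesis gives
$$\|Z_T\|_p\le n^{1/p}\sqrt{p/N}\,\big(2D^2p\,n^{1/p}\big)^{k-1}.$$
Combining the two bounds completes the induction. ∎

**Proof of Lemma 4.** Write $z=y+\eta$, with $y\in[0,1]$ and $\eta$ complex, $|\eta|\le R$. Fix $i$, and let
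$$\psi_t=\frac{\zeta_t}{1+y\zeta_t},\qquad V_t=\prod_{u<t}(1+\eta\psi_u).$$
Then $W_i(t,z)=W_i(t,y)V_t$, so $\mathbb E|W_i(t,z)|=\mathbb E_y|V_t|$.

Under $\mathbb E_y$, each $\psi_t$ has conditional mean zero, so $V$ is a complex martingale. Also $\psi_t^2\le D^4\zeta_t^2$. Lemma 5 with $U_t=\max_{u\le t}|V_u|^2$, followed by Doob's inequality, gives
$$\mathbb E_y|V_T|^2=1+|\eta|^2\,\mathbb E_y\sum_{t<T}|V_t|^2\psi_t^2\le1+8D^8R^2\,\mathbb E_y|V_T|^2=1+\tfrac12\,\mathbb E_y|V_T|^2.$$
All these expectations are finite, so $\mathbb E_y|V_t|^2\le\mathbb E_y|V_T|^2\le2$. Hence $\mathbb E|W_i(t,z)|\le\sqrt2$ for all $i$ and $t$. Costs lie in $[0,1]$, and therefore $|F(z)|\le\sqrt2$. ∎
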